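# Optimal separating halfspaces by splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let two finite datasets in $\mathbb R^d$ be separated by a halfspace, at a cost equal to the total norm distance from the misclassified points to its boundary. Plastria and Carrizosa showed that, if the convex hulls of the datasets have a common interior point, some optimal halfspace has $d$ affinely independent data points on its boundary.

We give a simpler proof. Unless the boundary already contains such points, the affine function defining the halfspace splits into two summands, each vanishing at more data points. By the triangle inequality one summand costs no more than the original. No polytopes, extreme points or prior existence theorem are needed, and the data need only span $\mathbb R^d$ affinely.

The same splitting gives their companion theorem, with $d-1$ points, when each dataset has its own gauge.

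**Keywords.** separating halfspace, norm distance, gauge, conformal sum.

## 1 Distance to a hyperplane

A gauge $\gamma$ on $\mathbb R^d$ is a real-valued, convex, positively homogeneous function that is positive outside the origin. A norm is a symmetric gauge. The distance from a point $c$ to a hyperplane $H$ is $d_\gamma(c,H)=\min\{\gamma(x-c)\mid x\in H\}$.

The affine functions $h(x)=\langle u;x\rangle-\beta$ form a vector space of dimension $d+1$. Write $H(h)=\{x\mid h(x)=0\}$ and
$$N_\gamma(h)=\max\{\langle u;z\rangle\mid\gamma(z)\le 1\},\tag{1}$$
so that $N_\gamma(h)$ is the dual gauge of $u$. It is positive when $h$ is nonconstant. As a maximum of linear functions of $h$, it satisfies the triangle inequality
$$N_\gamma(h_1+h_2)\le N_\gamma(h_1)+N_\gamma(h_2).\tag{2}$$

The next formula appears in [4] for norms and in [7] for gauges. We include its short proof.

**Lemma 1** *If $h$ is nonconstant and $h(c)\le0$, then $d_\gamma(c,H(h))=-h(c)/N_\gamma(h)$.*

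**Proof.** Put $\lambda=-h(c)/N_\gamma(h)$. Every $x\in H(h)$ satisfies $-h(c)=\langle u;x-c\rangle\le N_\gamma(h)\gamma(x-c)$, so $\gamma(x-c)\ge\lambda$. If $z$ attains the maximum in (1), then $x=c+\lambda z$ lies on $H(h)$ and $\gamma(x-c)\le\lambda$. $\square$

When $h(c)\ge0$, the lemma applied to $-h$ gives the distance $h(c)/N_\gamma(-h)$. For a norm $\nu$ the distance is $|h(c)|/N_\nu(h)$ in both cases.

## 2 Splitting a halfspace

Let $A,B\subset\mathbb R^d$ be finite. We assume throughout that $C=A\cup B$ lies in no hyperplane. This is weaker than the hypothesis $\dim(\operatorname{conv}A\cap\operatorname{conv}B)=d$ of Plastria and Carrizosa [8].

A nonconstant affine function $h$ represents the halfspace $\{x\mid h(x)<0\}$, which is assigned to $A$. It misclassifies $a\in A$ when $h(a)>0$, and $b\in B$ when $h(b)<0$. Put
$$F_A(h)=\sum_{a\in A}\max\{h(a),0\},\qquad F_B(h)=\sum_{b\in B}\max\{-h(b),0\},$$
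and let $Z(h)=C\cap H(h)$ be the set of data points on the boundary.

The following lemma is an explicit form of one step in Rockafellar's conformal decomposition into elementary vectors [10]; see also [6, Lemma 2 and Proposition 5]. Geometrically, it turns or shifts a hyperplane in both directions until new data points are met, a motion familiar from work on median hyperplanes [3, 5].

**Lemma 2** *Let $h$ be nonconstant, and let $g$ be an affine function that vanishes on $Z(h)$ and is not a multiple of $h$. Then $h=h_1+h_2$, where each $h_i$ is a nonconstant linear combination of $g$ and $h$ such that*

*(i) $h_i(c)$ is a nonnegative multiple of $h(c)$ for every $c\in C$;*

*(ii) $Z(h_i)$ strictly contains $Z(h)$.*

**Proof.** Let $s$ and $t$ be the least and greatest values of $r(c)=g(c)/h(c)$ on the nonempty set $C\setminus Z(h)$. Then $s<t$, since otherwise $g-sh$ would vanish on $C$, and hence everywhere. Set
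$$h_1=\frac{g-sh}{t-s},\qquad h_2=\frac{th-g}{t-s}.$$
These functions add up to $h$ and vanish on $Z(h)$. At any other data point,
$$h_1(c)=\frac{r(c)-s}{t-s}\,h(c),\qquad h_2(c)=\frac{t-r(c)}{t-s}\,h(c),$$
which gives (i). Where $r(c)=s$, the function $h_1$ vanishes and $h_2$ does not. Where $r(c)=t$, the reverse holds. So both are nonconstant and satisfy (ii). $\square$

## 3 One norm

Let all distances be measured by a norm $\nu$, as in Mangasarian's model [4]. Write $F=F_A+F_B$ and $N=N_\nu$. By Lemma 1, the total distance from the misclassified points to the boundary is
$$f(h)=F(h)/N(h).$$
A halfspace is optimal if it minimises $f$. The following is the main result of [8] (Theorem 4 there), under our weaker assumption.

**Theorem 3** *For every norm there is an optimal halfspace whose boundary contains $d$ affinely independent points of $A\cup B$.*

**Proof.** Call $h$, and its halfspace, *basic* if $Z(h)$ contains $d$ affinely independent points.

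If $h$ is not basic, vanishing on $Z(h)$ imposes at most $d-1$ independent linear conditions on an affine function. The solutions form a space of dimension at least $2$, so one of them is not a multiple of $h$, and Lemma 2 gives a splitting $h=h_1+h_2$. By (i), $h_1$ and $h_2$ never have opposite signs at a data point, so $F(h)=F(h_1)+F(h_2)$. With (2) this yields
$$f(h)\ \ge\ \frac{F(h_1)+F(h_2)}{N(h_1)+N(h_2)}\ \ge\ \min\{f(h_1),f(h_2)\}.\tag{3}$$

By (ii) and (3), every nonbasic halfspace can be replaced, at no greater cost, by one with more data points on its boundary. Since $C$ is finite, repeated replacement leads from any halfspace to a basic one of no greater cost. There are only finitely many basic halfspaces, so the cheapest of them is optimal. $\square$

For comparison, the proof in [8] first establishes that an optimum exists. It then builds a polyhedron around that optimum, shows it to be bounded, maximises the dual norm at an extreme point, and examines the active constraints. Here Lemma 2 and inequality (3) replace all of these steps, and existence is part of the conclusion. The overlap hypothesis, which [8] uses for boundedness, is no longer required.

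The complexity bound of [8] follows as before. With $n=|C|$ there are at most $2\binom nd$ basic halfspaces, and for fixed $d$ all can be evaluated in $O(n^{d+1})$ operations, counting an evaluation of $N$ as one.

Plastria and Carrizosa later treated random data [2] and sums of nondecreasing concave functions of the distances [9]. (These two papers are cited from their abstracts, and the comparison of proofs above concerns [8].) The second extension also follows from the splitting. Let $e(h)$ be the vector with coordinates $\max\{h(a),0\}/N(h)$ for $a\in A$ and $\max\{-h(b),0\}/N(h)$ for $b\in B$.

**Corollary 4** *Theorem 3 remains true for the cost $\Phi(e(h))$, where $\Phi$ is any quasiconcave function on the nonnegative orthant that is nondecreasing in each coordinate.*

**Proof.** Split a nonbasic $h$ as before, and put $\theta=N(h_1)/(N(h_1)+N(h_2))$. By (i) and (2), $e(h)\ge\theta e(h_1)+(1-\theta)e(h_2)$ in every coordinate. Hence $\Phi(e(h))\ge\min\{\Phi(e(h_1)),\Phi(e(h_2))\}$, which takes the place of (3). $\square$

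## 4 Two gauges

Now let distances from $A$ be measured by a gauge $\gamma_A$, and distances from $B$ by a gauge $\gamma_B$. By Lemma 1 the cost is $f=f_A+f_B$, where
$$f_A(h)=\frac{F_A(h)}{N_{\gamma_A}(-h)},\qquad f_B(h)=\frac{F_B(h)}{N_{\gamma_B}(h)}.$$

The next result is Theorem 5 of [8], derived there from a theorem on dominators in multiobjective optimisation [1]. We obtain it by imposing one more linear condition on $g$ in Lemma 2. The condition comes from holding the direction of projection fixed, a device also used for median hyperplanes [5].

**Theorem 5** *For any two gauges there is an optimal halfspace whose boundary contains $d-1$ affinely independent points of $A\cup B$.*

**Proof.** A boundary that misses $\operatorname{conv}C$ can be translated until it touches this set, without misclassifying a new point or increasing any distance. It therefore suffices to minimise $f$ over the pairs $(u,\beta)$ with
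$$\|u\|_2=1,\qquad \min_{c\in C}\langle u;c\rangle\le\beta\le\max_{c\in C}\langle u;c\rangle .$$
These form a compact set on which $f$ is continuous, so an optimum exists.

Choose an optimal $h$ with $|Z(h)|$ as large as possible, and suppose that $Z(h)$ does not contain $d-1$ affinely independent points. Then the affine functions vanishing on $Z(h)$ form a space $V$ of dimension at least $3$.

Let $z_A$ and $z_B$ attain the maxima in (1) that define $N_{\gamma_A}(-h)$ and $N_{\gamma_B}(h)$. For an affine function $k(x)=\langle v;x\rangle-\alpha$, put
$$L_A(k)=\Big(\sum_{a\in A,\ h(a)>0}k(a)\Big)-f_A(h)\langle -v;z_A\rangle,$$
$$L_B(k)=\Big(\sum_{b\in B,\ h(b)<0}-k(b)\Big)-f_B(h)\langle v;z_B\rangle.$$
Both expressions are linear in $k$ and vanish at $k=h$.

Since $V\cap\ker L_A$ has dimension at least $2$, it contains some $g$ that is not a multiple of $h$. Split $h=h_1+h_2$ by Lemma 2 with this $g$. Then $L_A(h_1)=L_A(h_2)=0$ and $L_B(h_1)+L_B(h_2)=0$. So one of the two summands, call it $k$, has $L_A(k)=0$ and $L_B(k)\le0$.

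By (i), the bracketed sums for this $k$ equal $F_A(k)$ and $F_B(k)$. Therefore
$$F_A(k)=f_A(h)\langle -v;z_A\rangle\le f_A(h)N_{\gamma_A}(-k),$$
$$F_B(k)\le f_B(h)\langle v;z_B\rangle\le f_B(h)N_{\gamma_B}(k).$$
Thus $f_A(k)\le f_A(h)$ and $f_B(k)\le f_B(h)$, so $k$ is optimal. But $|Z(k)|>|Z(h)|$ by (ii), contradicting the choice of $h$. $\square$
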